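\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\mom}{\mathbf{m}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Natural Exploration by Periodic Rebalancing in Risk-Sensitive Benchmarked Investment Management:\\ Identification and Regret in Lognormal Markets}
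\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much an investor can learn without exploring when she observes only the factors and her own return relative to a benchmark. We use the Gaussian factor market and the risk-sensitive criterion of Lleo and Runggaldier (2026), but we keep the investor's shares, rather than her weights, fixed between rebalancing dates. We prove that the moments of a sum of jointly lognormal variables with nonsingular covariance determine all the underlying means and covariances, up to relabelling. Consequently, every market in an open dense set has a neighbourhood on which a greedy learner, with no exploration, has regret $O(\ln N)$ over $N$ episodes. With a few probing episodes and no prior knowledge, the regret in each of these markets is $O(\ln N\ln\ln N)$. We then determine how the effect fades with the rebalancing interval $\Delta$. Take $m$ assets, no factors, known covariance, one-period episodes, and drifts in a small ball around a generic point with an interior optimal portfolio. Over calendar time $T\ge1$, the minimax regret has exact order $\Delta^{-m}\ln(1+\Delta^m\sqrt T)$, uniformly in small $\Delta$. If the weights are held constant between dates instead, its order is $\sqrt T$.
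\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, reinforcement learning, natural exploration, rebalancing frequency, sums of lognormal variables, identifiability, minimax regret.

\noindent\textbf{MSC classes}: 62E10; 68T05; 91G10; 93E20; 93E35.

\section{Introduction}

This paper studies the information that periodic rebalancing gives a risk-sensitive investor for free. In the usual reinforcement learning protocol, an agent sees the state, her action, and her reward. For a portfolio manager, the reward is one number per period, while the unknown drifts and covariances are many. The standard remedy is to randomize the portfolio \citep{WZ20}. \citet{LR26} bring this remedy to a benchmarked factor model with continuously evolving prices and discrete rebalancing dates. They also suggest that asset volatility explores on the investor's behalf, because it moves her weights, and they link the room for exploration to the rebalancing frequency. Their wealth equation does not contain this mechanism, since it keeps the weights constant between dates. We ask whether the mechanism exists, whether it can replace randomization, and how it depends on the frequency.

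We keep their market and their criterion, and we let the investor trade only at the rebalancing dates. This changes the statistical problem. With constant weights, the log return of a portfolio is conditionally Gaussian, so its law reveals one mean and one variance. With constant shares, the gross return is a sum of correlated lognormal variables. We show that the law of this sum reveals the joint law of all its terms.

Earlier work shows that regret is often logarithmic when the optimal policy generates enough information, and of square-root order when it does not. See \citet{BR12} for pricing, and \citet{BGHZ22}, \citet{STZ26}, and \citet{Liu26} for linear systems. For the risk-sensitive regulator, \citet{XGH24} obtain nearly logarithmic regret under an identifiability assumption, and square-root regret with added noise otherwise. \citet{BBK21} show that diverse contexts can make exploration unnecessary in bandits. Our source of information is different: it is the shape of the reward distribution at a single action, and it is present without any factor. We are not aware of an earlier identification theorem for correlated lognormal sums, or of a regret rate that is sharp jointly in the horizon and the rebalancing interval.

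We make three main contributions.

First, we prove that the formal moment series of nondegenerate lognormal sums are linearly independent over the polynomials (Theorem \ref{th:indep}). Hence the moments of such a sum determine the number of terms and all the means and covariances, up to relabelling. No genericity condition is needed. The term with the largest variance is known to govern the right tail \citep{AR08}, and removing dominant components one at a time is a classical way to identify mixtures \citep{Tei63}. The new step is that the corrections to the dominant term contain the same problem in one dimension less.

Second, we treat the full factor model with all coefficients unknown (Theorem \ref{th:log}). A greedy learner has regret $O(\ln N)$ on every \emph{regular} set of markets. Roughly, this is a compact set on which neither the ranking of the residual variances nor the list of relevant parameters changes. Every market in an open dense set has a regular neighbourhood. A single learner that uses a few probing episodes has regret $O(\ln N\ln\ln N)$ in each of these markets.

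Finally, we measure the strength of the effect when there are no factors, the covariance is known, and episodes last one period (Theorem \ref{th:rate}). On a small ball around a generic drift with an interior optimum, the minimax regret over calendar time $T\ge1$ lies between two constant multiples of
\begin{align*}
\Delta^{-m}\ln\big(1+\Delta^m\sqrt T\big),
\end{align*}
for all small $\Delta$. Regret therefore passes from square-root to logarithmic growth at $T\asymp\Delta^{-2m}$. With constant weights it remains of order $\sqrt T$ (Corollary \ref{co:const}).

\section{Setting Up the Learning Problem}\label{sec:setup}

There are $m\ge1$ risky assets and $n\ge0$ factors, driven by a Brownian motion $W$ of dimension $n+m+1$. The rebalancing dates are $t_k=k\Delta$, $k=0,\ldots,K$. A prime denotes transposition, $\one$ is the vector of ones, and exponentials and logarithms of vectors are taken by coordinate. The positive constants $c$ and $C$ may change from line to line.

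\subsection{Model for the Financial Market}

\noindent\textbf{1. Assets, Factors, and Benchmark}\\
As in \citet{LR26}, for $t\in[t_k,t_{k+1})$ the discounted prices and the benchmark satisfy
\begin{align*}
\frac{dS^i_t}{S^i_t}=(a+AX_k)_i\,dt+(\Sigma\,dW_t)_i,\qquad
\frac{dL_t}{L_t}=(c_L+C_LX_k)\,dt+\Xi'dW_t .
\end{align*}
The factors start from a fixed $X_0=x_0$ and follow
\begin{align*}
X_{k+1}=X_k+(b+BX_k)\Delta+\Lambda(W_{t_{k+1}}-W_{t_k}).
\end{align*}
Cash has price $S^0\equiv1$. We call cash and the risky assets the \emph{instruments}. The following assumption holds throughout.

\begin{assumption}\label{as:standing}
The square matrix obtained by stacking $\Sigma$, $\Lambda$, and $\Xi'$ is invertible. If $n\ge1$, then $K\ge2$.
\end{assumption}

\noindent\textbf{2. Relative Returns}\\
Let $U_k\in\R^{m+1}$ collect the increments of $\ln(S^i/L)$, $i=0,\ldots,m$, over $[t_k,t_{k+1}]$. Given $X_k$, the pair $(U_k,X_{k+1})$ is a nondegenerate Gaussian vector whose mean is affine in $X_k$. Given the whole factor path, the $U_k$ are therefore independent, with laws
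\begin{align}\label{eq:cond}
\N\big(\mu+D(X_k-x_0)+\tilde DX_{k+1},\ \Gamma\Delta\big),\qquad \Gamma>0 .
\end{align}
We call $\phi=(b,B,\Lambda\Lambda',\mu,D,\tilde D,\Gamma)$ the \emph{market}, and the $\Gamma_{ii}$ its \emph{residual variances}. The set $\mathcal M$ of markets is an open convex subset of a Euclidean space.

\subsection{Risk-Sensitive Criterion and Regret}

\noindent\textbf{1. Periodic Rebalancing}\\
At $t_k$, the investor chooses weights $h_k\in\R^{m+1}$ with $\one'h_k=1$. She does not trade again before $t_{k+1}$. Her gross relative return and her cumulative log relative return are
\begin{align*}
G_k=h_k'e^{U_k},\qquad R_k=\sum_{j<k}\ln G_j .
\end{align*}
Wealth stays positive almost surely exactly when $h_k$ lies in the simplex $\mathcal S=\{h\ge0:\one'h=1\}$. We therefore require $h_k\in\mathcal S$.
\\

\noindent\textbf{2. Policies and Learners}\\
The investor observes the factors and her own returns $G_k$, but not the vectors $U_k$. A \emph{policy} $\pi$ selects each $h_k$ from the observations made up to $t_k$ and from private randomness. For a fixed risk sensitivity $\theta>0$, put
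\begin{align*}
J(\pi,\phi)=-\frac1\theta\ln\E\big[e^{-\theta R_K}\big],\qquad J^*(\phi)=\sup_\pi J(\pi,\phi).
\end{align*}
A \emph{learner} faces independent episodes of the same unknown market. It chooses the policy $\pi_\ell$ for episode $\ell$ from the earlier episodes. As in \citet{Fei20} and \citet{XGH24}, we measure it by the regret
\begin{align*}
\Reg_N(\phi)=\E\sum_{\ell=1}^N\big(J^*(\phi)-J(\pi_\ell,\phi)\big).
\end{align*}
Since $|R_K|\le\sum_k|U_k|$, the loss in one episode is bounded over all policies, uniformly on compact sets of markets.

\section{Identification Via the Moments of a Lognormal Sum}\label{sec:ident}

In this section, $g=\N(\mu,\Gamma)$ is any Gaussian law on $\R^p$ with $\Gamma>0$. Two such laws are \emph{equivalent} if they have the same dimension and differ by a permutation of the coordinates. For $U\sim g$, define
\begin{align}\label{eq:moments}
M_g(k)=\E\big[(\one'e^U)^k\big]=\sum_{|\beta|=k}\binom k\beta e^{\beta'\mu+\beta'\Gamma\beta/2},
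\qquad
\cL_g(z)=\sum_{k\ge0}M_g(k)\frac{z^k}{k!},
\end{align}
where $\beta$ runs over multi-indices. We treat $\cL_g$ as a formal power series. We allow $p=0$, for which $\cL_g=1$. Removing coordinate $i$ after tilting by $e^{tU_i}$ gives the law
\begin{align*}
g^{i,t}=\N\big((\mu_l+t\Gamma_{il})_{l\ne i},\ (\Gamma_{ll'})_{l,l'\ne i}\big),\qquad t\in\R .
\end{align*}

\begin{lemma}\label{le:expand}
Let $s>0$ satisfy $s\ge\Gamma_{ii}$ for all $i$, and let $\lambda>0$. For every sufficiently large fixed integer $Q$, as $k\to\infty$,
\begin{align*}
M_g(k)=\sum_{i:\,\Gamma_{ii}=s}\ \sum_{j=0}^{Q}\binom kj e^{s(k-j)^2/2+(k-j)\mu_i}M_{g^{i,k-j}}(j)+O\big(e^{sk^2/2-\lambda k}\big).
\end{align*}
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Otherwise let $I=\{i:\Gamma_{ii}=s\}$ and $k>2Q$. The $(i,j)$ term above is exactly the contribution to \eqref{eq:moments} of the multi-indices with $\beta_i=k-j$, and these groups are disjoint.

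Every remaining $\beta$ has $\beta_i\le k-Q$ for all $i\in I$. Since $\Gamma>0$, there is a $c>0$ such that $s-\Gamma_{il}\ge c$ unless $i=l\in I$. Hence
\begin{align*}
sk^2-\beta'\Gamma\beta=\sum_{i,l}(s-\Gamma_{il})\beta_i\beta_l\ge c\Big(k^2-\sum_{i\in I}\beta_i^2\Big)\ge cQk .
\end{align*}
The remaining terms thus sum to at most $(\one'e^\mu)^ke^{sk^2/2-cQk/2}$, which has the stated order when $Q$ is large.
\end{proof}

\begin{theorem}\label{th:indep}
Let $g_1,\ldots,g_R$ be pairwise inequivalent nondegenerate Gaussian laws, of arbitrary dimensions. If real polynomials $P_1,\ldots,P_R$ satisfy $\sum_rP_r\cL_{g_r}=0$, then they are all zero.
\end{theorem}

\begin{proof}
We use induction on the largest dimension. If it is zero, there is only one law and the claim is clear. Otherwise, suppose that a nontrivial relation exists, and discard the terms with $P_r=0$. Some remaining law has positive dimension. Write $g_r=\N(\mu^r,\Gamma^r)$, let $s$ be the largest of all the variances $\Gamma^r_{ii}$, and let $\mathcal I$ be the nonempty set of pairs $(r,i)$ that attain it.

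\emph{Step 1: a relation in lower dimension.} We claim that
\begin{align}\label{eq:reduced}
\sum_{(r,i)\in\mathcal I}e^{t\mu^r_i}P_r(z)\,\cL_{g_r^{i,t}}(z)=0\qquad\text{for all }t\in\R .
\end{align}
Let $f_q(t)$ be the coefficient of $z^q$ on the left. By \eqref{eq:moments}, $f_q$ is a finite linear combination of real exponentials $e^{\rho t}$, with constant coefficients.

Write $P_r(z)=\sum_dc_{rd}z^d$ and $(k)_d=k(k-1)\cdots(k-d+1)$. The coefficient of $z^k/k!$ in the assumed relation gives
\begin{align*}
\sum_{r,d}c_{rd}\,(k)_d\,M_{g_r}(k-d)=0 .
\end{align*}
Apply Lemma \ref{le:expand} to each $M_{g_r}(k-d)$, with cutoff $Q-d$ and with $\lambda+1$ in place of $\lambda$. Use $(k)_d\binom{k-d}{j}=(k)_{d+j}/j!$, collect the terms with $d+j=q$, and divide by $e^{sk^2/2}$. For every $\lambda>0$ and every sufficiently large $Q$, we obtain
\begin{align}\label{eq:exppoly}
\sum_{q=0}^Q(k)_q\,e^{-sqk+sq^2/2}f_q(k-q)=O(e^{-\lambda k}).
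\end{align}
The left side is a finite sum $\sum_\sigma H_\sigma(k)e^{\sigma k}$ with polynomials $H_\sigma$. Considering the largest $\sigma$ with $H_\sigma\ne0$ shows that $H_\sigma=0$ for all $\sigma>-\lambda$.

Suppose that $e^{\rho t}$ has a nonzero coefficient in some $f_{q_0}$. Put $\sigma=\rho-sq_0$, choose $\lambda>|\sigma|$, and then choose $Q\ge q_0$ large. The falling factorials $(k)_q$ form a basis of the polynomials. In this basis, the coefficient of $(k)_{q_0}$ in $H_\sigma$ comes only from the term $q=q_0$ of \eqref{eq:exppoly}, and it is nonzero. This contradiction proves \eqref{eq:reduced}.

\emph{Step 2: the induction.} Fix two pairs in $\mathcal I$ and a bijection between their remaining coordinates. The set of $t$ for which the bijection carries $g_r^{i,t}$ to $g_{r'}^{i',t}$ is empty, a point, or all of $\R$. Call the pairs \emph{linked} if it is all of $\R$ for some bijection. Such a bijection matches the remaining means, the remaining covariances, and the covariances with the removed coordinate.

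For all but finitely many $t$, two laws in \eqref{eq:reduced} are equivalent exactly when their pairs are linked. For these $t$, the induction hypothesis gives
\begin{align*}
\sum_{(r,i)\in\mathcal C}e^{t\mu^r_i}P_r=0
\end{align*}
for each class $\mathcal C$ of linked pairs. Distinct exponentials are linearly independent. Hence the $P_r$ sum to zero over the pairs of $\mathcal C$ that share a given value of $\mu^r_i$. For two such pairs, the removed coordinates have the same mean and the same variance $s$. So $g_r$ and $g_{r'}$ are equivalent, and $r=r'$. Thus a positive multiple of some $P_r$ vanishes, a contradiction.
\end{proof}

\begin{corollary}\label{co:ident}
\begin{enumerate}[(i)]
\item Two nondegenerate Gaussian laws with the same moments $M_g(k)$, $k\ge1$, are equivalent.
\item Suppose that the variances $\Gamma_{ii}$ are distinct. If every $M_g(k)$ has zero derivative in a direction $(\dot\mu,\dot\Gamma)$, with $\dot\Gamma$ symmetric, then $\dot\mu=0$ and $\dot\Gamma=0$.
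\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{th:indep} with $P_1=1$ and $P_2=-1$.

For (ii), let $e_i$ be the coordinate vectors, $g_i=\N(\mu+\Gamma e_i,\Gamma)$, and $g_{il}=\N(\mu+\Gamma e_i+\Gamma e_l,\Gamma)$. Exponential tilting gives $\partial_{\mu_i}\cL_g=z\,\E[e^{U_i}]\cL_{g_i}$. By \eqref{eq:moments}, differentiation in the direction $\dot\Gamma$ acts as $\frac12\sum_{i,l}\dot\Gamma_{il}\partial_{\mu_i}\partial_{\mu_l}$. The hypothesis therefore reads
\begin{align*}
z\sum_i\Big(\dot\mu_i+\tfrac12\dot\Gamma_{ii}\Big)\E[e^{U_i}]\,\cL_{g_i}
+\frac{z^2}2\sum_{i,l}\dot\Gamma_{il}\,\E[e^{U_i+U_l}]\,\cL_{g_{il}}=0 .
\end{align*}
The laws $g_i$ and $g_{il}$, $i\le l$, have distinct means. Only the identity permutation preserves their common covariance. They are thus pairwise inequivalent, and Theorem \ref{th:indep} gives $\dot\Gamma=0$ and $\dot\mu=0$.
\end{proof}

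\section{Learning Without Exploration}\label{sec:greedy}

Three propositions lead to the main result of this section. The first solves the control problem for a known market and bounds the cost of a wrong estimate. The second locates the markets to which the result applies. The third turns Corollary \ref{co:ident} into an estimate.

\subsection{The Optimal Policy and Its Stability}

Set $V_K=1$ and, for $k=K-1,\ldots,0$,
\begin{align*}
F_k(x,h;\phi)&=\E\big[(h'e^{U_k})^{-\theta}V_{k+1}(X_{k+1};\phi)\,\big|\,X_k=x\big],&
V_k(x;\phi)&=\min_{h\in\mathcal S}F_k(x,h;\phi).
\end{align*}

\begin{proposition}\label{pr:stable}
The minimizer $h^*_k(x;\phi)$ is unique and is continuous in $(x,\phi)$. The policy $\pi_\phi$ given by $h_k=h^*_k(X_k;\phi)$ is optimal in the market $\phi$. For every compact $\Phi\subset\mathcal M$, there is a $C$ such that
\begin{align}\label{eq:stable}
J^*(\phi)-J(\pi_\psi,\phi)\le C|\phi-\psi|^2,\qquad\phi,\psi\in\Phi .
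\end{align}
\end{proposition}

\begin{proof}
We may replace $\Phi$ by its convex hull. Let $\ee$ denote any bound of the form $Ce^{C|x|}$ that is uniform over $\Phi$ and $\mathcal S$. We show by backward induction that $V_k$ is continuous, that $1/\ee\le V_k\le\ee$, and that $V_k$ is Lipschitz in $\phi$ with constant $\ee$.

Assume this for $k+1$. We have $e^{-|u|}\le h'e^u\le e^{|u|}$. Any function of exponential growth has integral at most $\ee$ against the Gaussian density of $(U_k,X_{k+1})$ given $X_k=x$, and against the norm of the gradient of this density in $\phi$. Hence $F_k$ and $\nabla_hF_k$ are continuous, bounded by $\ee$, and Lipschitz in $\phi$ with constant $\ee$.

Let $\bar u$ be the conditional mean of $U_k$. Restrict the expectation to the event that $U_k$ and $X_{k+1}$ are within distance one of their conditional means. This gives $F_k\ge1/\ee$ and
\begin{align*}
v'\nabla^2_hF_k\,v\ge\frac1\ee\int_{|z|\le1}\Big(\sum_iv_ie^{\bar u_i}e^{z_i}\Big)^2dz\ge\frac{|v|^2}\ee,
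\end{align*}
because the functions $e^{z_i}$ are linearly independent. So the minimizer is unique and continuous, and $V_k$ inherits the three properties.

Let $h=h^*_k(x;\phi)$ and $\tilde h=h^*_k(x;\psi)$. Strong convexity and the two first-order conditions give
\begin{align*}
\frac{|\tilde h-h|^2}\ee&\le F_k(x,\tilde h;\phi)-V_k(x;\phi)\\
&\le\big(\nabla_hF_k(x,\tilde h;\phi)-\nabla_hF_k(x,\tilde h;\psi)\big)'(\tilde h-h)
\le\ee\,|\phi-\psi|\,|\tilde h-h| .
\end{align*}
Therefore $F_k(x,\tilde h;\phi)-V_k(x;\phi)\le\ee\,|\phi-\psi|^2$. For any policy, telescoping gives
\begin{align*}
\E[e^{-\theta R_K}]-V_0(x_0;\phi)=\sum_{k=0}^{K-1}\E\Big[e^{-\theta R_k}\big(F_k(X_k,h_k;\phi)-V_k(X_k;\phi)\big)\Big].
\end{align*}
The right side is nonnegative, vanishes for $\pi_\phi$, and is at most $C|\phi-\psi|^2$ for $\pi_\psi$. Since $V_0(x_0;\phi)\ge c$, taking logarithms proves \eqref{eq:stable}.
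\end{proof}

\subsection{Regular Sets of Markets}

Say that $\pi_\psi$ \emph{holds} instrument $i$ at $(k,x)$ if coordinate $i$ of $h^*_k(x;\psi)$ is positive. For $k=0$, only $x=x_0$ is considered.

\begin{definition}\label{de:active}
The set $\cA(\psi)$ of \emph{active coordinates} consists of:
\begin{enumerate}[(i)]
\item the factor parameters $b$, $B$, and $\Lambda\Lambda'$;
\item $\mu_i$ and row $i$ of $\tilde D$, if $\pi_\psi$ holds $i$ at some $(k,x)$;
\item row $i$ of $D$, if $\pi_\psi$ holds $i$ at some $(k,x)$ with $k\ge1$;
\item $\Gamma_{il}$, if $\pi_\psi$ holds $i$ and $l$, possibly equal, at the same $(k,x)$.
\end{enumerate}
\end{definition}

By \eqref{eq:cond}, the law of an episode observed under $\pi_\psi$ depends on the true market only through the coordinates in $\cA(\psi)$.

\begin{definition}\label{de:regular}
A compact set $\Phi\subset\mathcal M$ is \emph{regular} if:
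\begin{enumerate}[(i)]
\item the residual variances are distinct and have the same ranking throughout $\Phi$;
\item $\cA(\psi)$ is the same set $\cA$ for all $\psi\in\Phi$;
\item $\Phi$ is the product of its projections on the active and on the inactive coordinates.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:generic}
There is an open dense set $\mathcal O\subset\mathcal M$ such that every sufficiently small closed box centred at a point of $\mathcal O$ is regular.
\end{proposition}

\begin{proof}
Let $\mathcal O$ be the set of markets with distinct residual variances near which $\cA(\cdot)$ is constant. This set is open, and small boxes around its points are regular. By continuity of $h^*_k$ in the market, a coordinate that is active at $\psi$ stays active near $\psi$. Any nonempty open set contains a nonempty open subset on which the residual variances are distinct. A point of this subset with the largest number of active coordinates belongs to $\mathcal O$. Hence $\mathcal O$ is dense.
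\end{proof}

Let $\mom_q(\phi,\psi)$ be the vector of expectations, in the market $\phi$ and under the policy $\pi_\psi$, of all monomials of degree at most $q$ in $(X_k,X_{k+1},G_k)$, for $k=0,\ldots,K-1$. Write $\phi_\cA$ for the active part of $\phi$.

\begin{proposition}\label{pr:separate}
If $\Phi$ is regular, there are an integer $q$ and a constant $c>0$ such that
\begin{align*}
|\mom_q(\phi,\psi)-\mom_q(\chi,\psi)|\ge c\,|\phi_\cA-\chi_\cA|\qquad\text{for all }\phi,\chi,\psi\in\Phi .
\end{align*}
\end{proposition}

\begin{proof}
Each moment is the integral of a function of exponential growth, continuous in $\psi$, against a Gaussian density that is smooth in $\phi$. So $\mom_q$ and its derivative in $\phi$ are jointly continuous.

\emph{Step 1: equal moments imply $\phi_\cA=\chi_\cA$.} Suppose that $\mom_q(\phi,\psi)=\mom_q(\chi,\psi)$ for all $q$. If $n\ge1$, the factor parameters are smooth functions of the first two moments of $(X_1,X_2)$, so they agree. Polynomials are dense in $L^2$ of a Gaussian measure. Hence the conditional moments $\E[G_k^j\mid X_k=x,X_{k+1}=\tilde x]$ agree almost surely. By continuity, they agree for all $(x,\tilde x)$, with $x=x_0$ if $k=0$.

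Let $I$ be the set of instruments held at $(k,x)$. These conditional moments are the $M_g(j)$ of the law
\begin{align}\label{eq:held}
g=\N\Big(\ln h^*_k(x;\psi)_I+\big(\mu+D(x-x_0)+\tilde D\tilde x\big)_I,\ \Gamma_{II}\Delta\Big).
\end{align}
By Corollary \ref{co:ident}(i), the versions of \eqref{eq:held} for $\phi$ and $\chi$ differ by a permutation. This permutation is the identity, because the variances have the same strict ranking. So $\Gamma_{II}$ and $(\mu+D(x-x_0)+\tilde D\tilde x)_I$ agree in the two markets. Here $\tilde x$ is arbitrary. For $k\ge1$, the set of $x$ at which a given instrument is held is open. All the coordinates in Definition \ref{de:active} therefore agree.

\emph{Step 2: the infinitesimal version.} Suppose that all the moments have zero derivative at $\phi\in\Phi$ in a direction $\dot\phi$. As in Step 1, the factor part of $\dot\phi$ is zero. The derivative of each conditional moment is then orthogonal to all polynomials. It is continuous and of exponential growth, so it vanishes identically. Corollary \ref{co:ident}(ii), applied to \eqref{eq:held}, shows that $\Gamma_{II}$ and $(\mu+D(x-x_0)+\tilde D\tilde x)_I$ have zero derivative. As before, $\dot\phi_\cA=0$.

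\emph{Step 3: compactness.} If the proposition fails, then for each $q$ there are $\phi_q,\chi_q,\psi_q\in\Phi$ with
\begin{align*}
|\mom_q(\phi_q,\psi_q)-\mom_q(\chi_q,\psi_q)|<q^{-1}|(\phi_q-\chi_q)_\cA| .
\end{align*}
By Definition \ref{de:regular}(iii), we may give $\chi_q$ the inactive coordinates of $\phi_q$, and this changes no moment. Along a subsequence, the three markets converge, and $(\phi_q-\chi_q)/|\phi_q-\chi_q|$ converges to a unit vector $\dot\phi$ supported on $\cA$. If $\phi_q$ and $\chi_q$ have different limits, these limits contradict Step 1. If they have the same limit, divide each fixed moment difference by $|\phi_q-\chi_q|$. In the limit, every moment has zero derivative in the direction $\dot\phi$, which contradicts Step 2.
\end{proof}

\subsection{Main Result}

The \emph{greedy learner} on a regular set $\Phi$ uses the integer $q$ of Proposition \ref{pr:separate} and starts from any $\psi_0\in\Phi$. In epoch $j=0,1,\ldots$, it plays $\pi_{\psi_j}$ for $2^j$ episodes and computes the empirical moments $\hat\mom_j$ of that epoch. It then selects, measurably,
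\begin{align*}
\psi_{j+1}\in\operatorname*{arg\,min}_{\chi\in\Phi}|\mom_q(\chi,\psi_j)-\hat\mom_j| .
\end{align*}
It never randomizes, and it never departs from the policy that is optimal for its current estimate.

\begin{theorem}\label{th:log}
Fix $\theta>0$, $\Delta>0$, and $K$, and let Assumption \ref{as:standing} hold.
\begin{enumerate}[(i)]
\item On every regular set $\Phi$, the greedy learner satisfies $\sup_{\phi\in\Phi}\Reg_N(\phi)\le C\ln N$ for all $N\ge2$. In particular, this holds on a neighbourhood of every market in the open dense set $\mathcal O$.
\item There is a single learner, which uses probing episodes but no knowledge of the coefficients, such that $\Reg_N(\phi)=O(\ln N\ln\ln N)$ for every $\phi\in\mathcal O$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $\phi,\psi\in\Phi$, let $\chi\in\Phi$ have the active coordinates of $\phi$ and the inactive coordinates of $\psi$. Each policy in the family $\{\pi_\xi:\xi\in\Phi\}$ has the same value in $\phi$ and in $\chi$. The family contains the optimal policies of both markets, so $J^*(\phi)=J^*(\chi)$. By \eqref{eq:stable},
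\begin{align}\label{eq:activeloss}
J^*(\phi)-J(\pi_\psi,\phi)\le C|\chi-\psi|^2=C|\phi_\cA-\psi_\cA|^2 .
\end{align}
Given $\psi_j$, the episodes of epoch $j$ are independent and identically distributed, and the monomials have uniformly bounded variances. Proposition \ref{pr:separate} and the definition of $\psi_{j+1}$ give
\begin{align*}
c^2\,\E|(\psi_{j+1}-\phi)_\cA|^2\le4\,\E|\hat\mom_j-\mom_q(\phi,\psi_j)|^2\le C2^{-j}.
\end{align*}
By \eqref{eq:activeloss}, each epoch adds at most a constant to the regret. The first $N$ episodes meet at most $1+\log_2N$ epochs.

(ii) A \emph{batch} of size $j$ consists, for each pair $i\le l$, of $j$ episodes with target weights $(e_i+e_l)/2$ at every date. When $i=l$, coordinate $i$ of $U_k$ is observed. Least squares then estimates the factor parameters, row $i$ of the regression \eqref{eq:cond}, and $\Gamma_{ii}$. When $i<l$, the moment $\E[G_0^2]$ is affine in $e^{\Gamma_{il}\Delta}$ with positive slope, and its coefficients are continuous in the parameters already estimated. A batch therefore yields an estimator of $\phi$ that is consistent as $j\to\infty$.

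By Proposition \ref{pr:generic} and an exhaustion of $\mathcal O$ by compact sets, there is a cover of $\mathcal O$ by regular closed boxes that is locally finite in $\mathcal O$. In stage $j=1,2,\ldots$, the learner runs $2^{j+3}$ batches of size $j$ and takes the coordinatewise median of their estimates. It picks a box of the cover that contains this median, or a fixed box if there is none. It then runs a fresh greedy learner on that box for $2^{2^j}$ episodes.

Fix $\phi\in\mathcal O$. Finitely many boxes contain $\phi$, and there is a $\delta>0$ such that no other box comes within $\delta$ of $\phi$ in the maximum norm. For large $j$, each batch is accurate to within $\delta$ with probability at least $3/4$. By Hoeffding's inequality, the selected box then contains $\phi$ except with probability at most $e^{-2^j}$. By (i), stage $j$ costs at most
\begin{align*}
C\big(j2^j+2^j+2^{2^j}e^{-2^j}\big)\le Cj2^j .
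\end{align*}
A stage $j\ge2$ starts within the first $N$ episodes only if $2^{j-1}\le\log_2N$. Summing over the stages proves the claim.
\end{proof}

\section{The Role of the Rebalancing Frequency}\label{sec:freq}

The constants in Theorem \ref{th:log} depend on $\Delta$. We now find the exact dependence for $n=0$, $K=1$, and known $\Gamma$. In this section, $c$ and $C$ do not depend on $\Delta$ or $N$. Write
\begin{align*}
U^i=\big(\alpha_i-\tfrac12\Gamma_{ii}\big)\Delta+u_i,\qquad u\sim\N(0,\Gamma\Delta),\qquad G=h'e^U .
\end{align*}
The unknown relative drift $\alpha\in\R^{m+1}$ is an invertible affine function of $(a,c_L)$. The $N$ episodes cover the calendar time $T=N\Delta$.

\subsection{Cumulants and a Rank Condition}

Let $\bar h_0(\alpha)$ maximize
\begin{align*}
\bar J_0(h,\alpha)=h'\alpha-\tfrac{1+\theta}2\,h'\Gamma h
\end{align*}
subject to $\one'h=1$. By the first-order condition, $\bar h_0$ is an affine map onto this hyperplane, and its linear part has kernel $\R\one$. For $y\in\R^{m+1}$, define
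\begin{align}\label{eq:tree}
\tau_j(y)=\sum_{i_1,\ldots,i_j}y_{i_1}\cdots y_{i_j}\sum_{\mathsf T}\ \prod_{\{r,s\}\in\mathsf T}\Gamma_{i_ri_s},
\end{align}
where $\mathsf T$ runs over the trees on $\{1,\ldots,j\}$. Thus $\tau_1=\one'y$, $\tau_2=y'\Gamma y$, and $\tau_3=3\sum_iy_i(\Gamma y)_i^2$. Fix a reference drift $\alpha^\circ$.

\begin{assumption}\label{as:rank}
The portfolio $h^\circ=\bar h_0(\alpha^\circ)$ has positive weights, and the Jacobian of $(\tau_1,\ldots,\tau_{m+1})$ is invertible at $h^\circ$.
\end{assumption}

Section \ref{sec:assumptions} shows that the second condition is generic. Let $\mathcal B$ be the closed ball with centre $\alpha^\circ$ and radius $r>0$. Throughout, $r$ and $\Delta$ are sufficiently small.

\begin{lemma}\label{le:basic}
Under Assumption \ref{as:rank}:
\begin{enumerate}[(i)]
\item The optimal portfolio $\bar h_\Delta(\alpha)$ converges to $\bar h_0(\alpha)$ in $C^1(\mathcal B)$ as $\Delta\to0$. For $h\in\mathcal S$ and $\alpha\in\mathcal B$,
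\begin{align}\label{eq:quadloss}
c\Delta|h-\bar h_\Delta(\alpha)|^2\le J^*(\alpha)-J(h,\alpha)\le C\Delta|h-\bar h_\Delta(\alpha)|^2 .
\end{align}
\item The $j$th cumulant of $G$ is $\kappa_j=\Delta^{j-1}\tau^\Delta_j(y)$, where $y_i=h_ie^{\alpha_i\Delta}$. Here $\tau_j^\Delta$ is a polynomial of degree $j$ whose coefficients converge to those of $\tau_j$ as $\Delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\Delta=\eta^2$ and $u=\eta Z$ with $Z\sim\N(0,\Gamma)$. Since $G\ge e^{-|U|}$, differentiation under the expectation shows that $\E[G^{-\theta}]$ is smooth in $(\eta,h,\alpha)$, up to the boundary of $\mathcal S$. Taylor expansion gives $\E[G^{-\theta}]=1-\theta\eta^2\bar J_0+O(\eta^3)$. Hence $J/\Delta$ extends smoothly to $\eta=0$, with value $\bar J_0$. For small $\Delta$, it is uniformly strongly concave on $\mathcal S$, with bounded Hessian. The implicit function theorem gives an interior maximizer with the stated convergence, and \eqref{eq:quadloss} follows.

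(ii) We have $G=\sum_iy_i\xi_i$, where $\xi_i=e^{u_i-\Gamma_{ii}\Delta/2}$, and
\begin{align*}
\E[\xi_{i_1}\cdots\xi_{i_j}]=\prod_{r<s}e^{\Delta\Gamma_{i_ri_s}}=\sum_{\mathsf G}\ \prod_{\{r,s\}\in\mathsf G}\big(e^{\Delta\Gamma_{i_ri_s}}-1\big),
\end{align*}
where $\mathsf G$ runs over all graphs on $\{1,\ldots,j\}$. Group the graphs by their connected components, as in the Mayer expansion of statistical mechanics. The moment--cumulant formula then shows that the joint cumulant is the same sum over connected graphs. A connected graph has at least $j-1$ edges, with equality exactly for trees.
\end{proof}

\subsection{The Information in One Return}

For a portfolio $h$ and a direction $v$ in the drift, the score and the Fisher information of $G$ are
\begin{align*}
s_v=\E[v'\Gamma^{-1}u\mid G],\qquad I(h,\alpha;v)=\E[s_v^2].
\end{align*}
The next lemma shows that the score is close to a polynomial in $G$.

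\begin{lemma}\label{le:poly}
Fix $q\ge1$. For $\omega\in\mathcal S$ and $\Delta\le1$, put $Y=\omega'e^u$. Each $\E[u_i\mid Y]$ lies within $C\Delta^{(q+1)/2}$, in $L^2$, of a polynomial in $Y$ of degree at most $q$. The constant is uniform in $\omega$.
\end{lemma}

\begin{proof}
Call a random variable \emph{good} if its conditional expectation given $Y$ has this property. We prove that every monomial $\Delta^du^\beta$ is good. Give this monomial the weight $|\beta|+2d$. It is good if its weight exceeds $q$, because its $L^2$ norm is then small enough. It is also good if $\beta=0$.

Let $k=|\beta|\ge1$. The symmetric matrix $\Pi=\Gamma-\Gamma\omega\omega'\Gamma/(\omega'\Gamma\omega)$ satisfies $\Pi\omega=0$ and
\begin{align*}
u=\frac{\omega'u}{\omega'\Gamma\omega}\,\Gamma\omega+\Pi\Gamma^{-1}u .
\end{align*}
Substitute this into $u^\beta$ and expand. We obtain
\begin{align*}
u^\beta=\gamma\,(\omega'u)^k+f(u)'\Gamma^{-1}u,
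\end{align*}
where $f$ is a homogeneous polynomial vector field of degree $k-1$ with values in the range of $\Pi$. In particular, $\omega'f=0$. The number $\gamma$ and the coefficients of $f$ are bounded uniformly in $\omega$.

The vector $w(u)=\nabla\ln Y$ satisfies $\one'w=1$ and $w(0)=\omega$. The field $\tilde f=f-(w'f)\one$ is thus orthogonal to $\nabla Y$. For every smooth compactly supported $\varphi$, Gaussian integration by parts gives
\begin{align*}
\E\big[(\tilde f'\Gamma^{-1}u-\Delta\dv\tilde f)\,\varphi(Y)\big]=\Delta\,\E\big[\tilde f'\,\nabla(\varphi\circ Y)\big]=0 .
\end{align*}
It follows that
\begin{align}\label{eq:reduce}
\E[u^\beta\mid Y]=\gamma(Y-1)^k+\E\big[\rho(u)+\Delta\dv\tilde f(u)\,\big|\,Y\big],
\end{align}
where $\rho=\gamma\big((\omega'u)^k-(Y-1)^k\big)+(w'f)\,\one'\Gamma^{-1}u$.

Since $w'f=(w-\omega)'f$, the Taylor series of $\rho$ at zero has no term of degree below $k+1$. That of $\dv\tilde f$ has no term of degree below $k-2$. Neither function depends on $\Delta$, and their derivatives of any fixed order are bounded by $Ce^{C|u|}$, uniformly in $\omega$. Replacing them by their Taylor polynomials of degree $q$ therefore makes an $L^2$ error of order $\Delta^{(q+1)/2}$.

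Now let $\Delta^du^\beta$ have weight at most $q$, so that $k\le q$, and multiply \eqref{eq:reduce} by $\Delta^d$. The monomial is good provided finitely many other monomials are good. Those from $\rho$ have larger weight and the same $d$. Those from $\dv\tilde f$ have at least the same weight and larger $d$. In both cases, the sum of the weight and $d$ increases. Once this sum exceeds $2q$, the weight exceeds $q$. Downward induction on the sum completes the proof.
\end{proof}

With $y_i=h_ie^{\alpha_i\Delta}$, define
\begin{align*}
d_j(h,\alpha;v)=\sum_iy_iv_i\,\partial_i\tau^\Delta_j(y).
\end{align*}
The derivative of $\kappa_j$ in the drift direction $v$ is $\Delta^jd_j$.

\begin{proposition}\label{pr:info}
Fix $q\ge1$. For small $\Delta$, and for all $h\in\mathcal S$, $\alpha\in\mathcal B$, and $v\in\R^{m+1}$,
\begin{align*}
c\sum_{j=1}^q\Delta^jd_j^2\ \le\ I(h,\alpha;v)\ \le\ C\Big(\sum_{j=1}^q\Delta^jd_j^2+\Delta^{q+1}|v|^2\Big).
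\end{align*}
\end{proposition}

\begin{proof}
Let $\zeta=(G-\E G)/\sqrt\Delta$, and let $P$ be the $L^2$ projection of $s_v$ on the span of $1,\zeta,\ldots,\zeta^q$. The variable $G$ is a constant multiple of $\omega'e^u$ for some $\omega\in\mathcal S$. Lemma \ref{le:poly} therefore gives
\begin{align*}
\E[P^2]\le I(h,\alpha;v)\le\E[P^2]+C\Delta^{q+1}|v|^2 .
\end{align*}
By Lemma \ref{le:basic}(ii), the moments of $\zeta$ converge uniformly to those of $\N(0,h'\Gamma h)$. The Gram matrix of $1,\ldots,\zeta^q$ and its inverse are thus uniformly bounded. Since $\E[s_v]=0$, the quantity $\E[P^2]$ is comparable to $\sum_{j=1}^q(\E[s_v\zeta^j])^2$.

Freeze the centring constant in $\zeta$. Then $\E[s_v\zeta^j]$ is the derivative of the $j$th moment of $\zeta$ in the direction $v$, and $\Delta^{j/2}d_j$ is the derivative of its $j$th cumulant. The first $q$ moments and the first $q$ cumulants are polynomial functions of each other, and they are bounded. The two vectors of derivatives therefore have comparable norms.
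\end{proof}

\subsection{The Minimax Regret}

\begin{theorem}\label{th:rate}
Let $n=0$ and $K=1$, let $\Gamma$ be known, and let Assumption \ref{as:rank} hold. For every sufficiently small radius $r$, there are $c,C,\Delta_0>0$ such that, whenever $\Delta\le\Delta_0$ and $T=N\Delta\ge1$,
\begin{align*}
c\,\Delta^{-m}\ln\big(1+\Delta^m\sqrt T\big)\ \le\ \inf_{\text{\rm learners}}\ \sup_{\alpha\in\mathcal B}\Reg_N(\alpha)\ \le\ C\,\Delta^{-m}\ln\big(1+\Delta^m\sqrt T\big).
\end{align*}
The lower bound holds for learners that know $N$. The upper bound is attained without this knowledge.
\end{theorem}

The upper bound begins with phased probing, as in \citet{RT10}. The lower bound uses the van Trees argument \citep{GL95}, in the way that \citet{KZ14} use it to make regret pay for information.

\begin{proof}
Put $\varepsilon=\Delta^m\le1$ and $\tau^\Delta=(\tau^\Delta_1,\ldots,\tau^\Delta_{m+1})$. On a small ball around $h^\circ$ in $\R^{m+1}$, and for small $\Delta$, the Jacobian of $\tau^\Delta$ is uniformly close to the invertible matrix of Assumption \ref{as:rank}. On that ball,
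\begin{align}\label{eq:bilip}
|\tau^\Delta(y)-\tau^\Delta(\tilde y)|\ge c|y-\tilde y| .
\end{align}

\emph{Upper bound.} We use two estimators.

The \emph{active} estimator holds each instrument alone for $\ell$ periods, estimates $\alpha$ from the mean log returns, and projects on $\mathcal B$. Its mean squared error is at most $C/(\ell\Delta)$. By \eqref{eq:quadloss}, it costs at most $C\ell\Delta$.

The \emph{passive} estimator uses $\ell$ returns obtained with one target portfolio $h\in\bar h_\Delta(\mathcal B)$. Let $\hat\kappa_j$ be the cumulants of their empirical distribution. The variable $\zeta=(G-\E G)/\sqrt\Delta$ has uniformly bounded moments of every order. Its empirical moments thus have errors of order $\ell^{-1/2}$ in every $L^p$, $p<\infty$, and so do its empirical cumulants. Undoing the centring and scaling gives $\E(\hat\kappa_j-\kappa_j)^2\le C\Delta^j/\ell$. Hence $\hat\tau=(\Delta^{1-j}\hat\kappa_j)_{j\le m+1}$ satisfies
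\begin{align*}
\E|\hat\tau-\tau^\Delta(y)|^2\le C\Delta^{1-m}/\ell .
\end{align*}
Choose $\hat\alpha\in\mathcal B$ so that $\hat y=(h_ie^{\hat\alpha_i\Delta})_i$ minimizes $|\tau^\Delta(\hat y)-\hat\tau|$. The weights $h_i$ are bounded below, so $|\hat y-y|\ge c\Delta|\hat\alpha-\alpha|$. With \eqref{eq:bilip}, we obtain
\begin{align}\label{eq:passive}
\E|\hat\alpha-\alpha|^2\le\frac C{\varepsilon\,\ell\Delta}.
\end{align}

In epoch $j=0,1,\ldots$, the learner first forms an estimate $\hat\alpha$. If $2^{j/2}\le1/\varepsilon$, it uses the active estimator with $\ell=\lceil2^{j/2}/\Delta\rceil$. Otherwise, it applies the passive estimator to the holding phase of the previous epoch. In the holding phase of epoch $j$, it rebalances to $\bar h_\Delta(\hat\alpha)$ for $\lceil2^j/\Delta\rceil$ periods. By Lemma \ref{le:basic}(i) and the two error bounds, epoch $j$ costs at most $C\min\{2^{j/2},1/\varepsilon\}$.

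Only epochs with $2^j\le2T$ occur. Their total cost is at most $C\sqrt T$ if $\varepsilon\sqrt T\le1$, and at most $C\varepsilon^{-1}(1+\ln(\varepsilon\sqrt T))$ otherwise. This proves the upper bound.

\emph{Lower bound.} Define the vector field $v(\alpha)$ by the linear equations
\begin{align}\label{eq:field}
d_j(\bar h_\Delta(\alpha),\alpha;v)=0\quad(j=1,\ldots,m),\qquad d_{m+1}(\bar h_\Delta(\alpha),\alpha;v)=1 .
\end{align}
By Assumption \ref{as:rank} and Lemma \ref{le:basic}, $v$ is well defined, is bounded in $C^1(\mathcal B)$, and converges uniformly as $\Delta\to0$. Each $d_j$ is uniformly Lipschitz in $h$. Proposition \ref{pr:info} with $q=m$ therefore gives
\begin{align}\label{eq:weak}
I(h,\alpha;v(\alpha))\le C\Delta\big(|h-\bar h_\Delta(\alpha)|^2+\varepsilon\big),\qquad h\in\mathcal S .
\end{align}
Let $v^\circ$ be the limit of $v(\alpha^\circ)$. It is nonzero, and the equation for $j=1$ makes it orthogonal to $h^\circ$. So $v^\circ\notin\R\one$, and the derivative $w$ of $\bar h_0$ in the direction $v^\circ$ is nonzero. For small $r$ and $\Delta$, the function $f(\alpha)=w'\bar h_\Delta(\alpha)$ then satisfies $v'\nabla f\ge c$ on $\mathcal B$.

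Fix a learner, and draw $\alpha$ from the density $\nu$ proportional to $(r^2-|\alpha-\alpha^\circ|^2)^2$ on $\mathcal B$. Let $h^{(i)}$ and $u^{(i)}$ be the portfolio and the noise of episode $i$. Let $\mathcal H_\ell$ be generated by the private randomness and the first $\ell$ returns. Write $\E_\alpha$ for expectation given $\alpha$, and put
\begin{align*}
\mathcal R=\Delta\sum_{i=1}^N\E|h^{(i)}-\bar h_\Delta(\alpha)|^2 .
\end{align*}
By Jensen's inequality, the value of a randomized portfolio is at most the average value of its realizations. By \eqref{eq:quadloss}, the worst-case regret is thus at least $c\mathcal R$.

Let $\sigma_i=\E_\alpha[v'\Gamma^{-1}u^{(i)}\mid\mathcal H_i]$. Given $\alpha$, these are martingale differences with conditional variances $I(h^{(i)},\alpha;v)$. Later observations are functions of $\mathcal H_i$ and of fresh noise. Conditioning on $\mathcal H_\ell$ with $\ell\ge i$ therefore gives the same $\sigma_i$. For $0\le\ell<N$, the bounded statistic $\hat f=w'h^{(\ell+1)}$ is $\mathcal H_\ell$-measurable. Differentiating the Gaussian density of the first $\ell$ vectors $U$ gives
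\begin{align*}
v'\nabla_\alpha\E_\alpha[\hat f]=\E_\alpha\Big[\hat f\sum_{i\le\ell}\sigma_i\Big].
\end{align*}
Integrate by parts against $\nu$, which vanishes on the boundary of $\mathcal B$:
\begin{align*}
\E\Big[(\hat f-f(\alpha))\Big(\sum_{i\le\ell}\sigma_i+\frac{\dv(\nu v)}\nu\Big)\Big]=\E[v'\nabla f]\ge c .
\end{align*}
The function $|\nabla\nu|^2/\nu$ is bounded, so $\dv(\nu v)/\nu$ has bounded second moment. The Cauchy--Schwarz inequality and \eqref{eq:weak} yield
\begin{align*}
\E|h^{(\ell+1)}-\bar h_\Delta(\alpha)|^2\ge\frac c{1+\mathcal R+\varepsilon\ell\Delta}.
\end{align*}
Multiplying by $\Delta$ and summing over $\ell$, we obtain
\begin{align}\label{eq:self}
\mathcal R\ge c\int_0^T\frac{dt}{1+\mathcal R+\varepsilon t}.
\end{align}
If $\mathcal R\ge\sqrt T$, we are done, because $\sqrt T\ge\varepsilon^{-1}\ln(1+\varepsilon\sqrt T)$. Otherwise $1+\mathcal R\le2\sqrt T$, and \eqref{eq:self} gives
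\begin{align*}
\mathcal R\ge\frac c\varepsilon\ln\Big(1+\frac{\varepsilon\sqrt T}2\Big)\ge\frac c{2\varepsilon}\ln\big(1+\varepsilon\sqrt T\big).
\end{align*}
This proves the lower bound.
\end{proof}

\subsection{Limiting Case: Constant Weights}

In the wealth equation of \citet{LR26}, the weights stay equal to $h$ throughout the period. In our notation, this gives
\begin{align}\label{eq:const}
\ln G=\big(h'\alpha-\tfrac12h'\Gamma h\big)\Delta+h'u .
\end{align}

\begin{corollary}\label{co:const}
In the setting of Theorem \ref{th:rate}, suppose that the returns follow \eqref{eq:const}. Then the minimax regret lies between $c\sqrt T$ and $C\sqrt T$ for all $T\ge1$.
\end{corollary}

\begin{proof}
Now $J=\Delta\bar J_0$, so \eqref{eq:quadloss} holds with $\bar h_0$. Using the active estimator in every epoch gives the upper bound. The information in one return is $\Delta(h'v)^2/(h'\Gamma h)$. The limit of the field \eqref{eq:field} as $\Delta\to0$ satisfies $\bar h_0(\alpha)'v(\alpha)=0$. For this field, \eqref{eq:weak} holds with $\bar h_0$ and $\varepsilon=0$. The proof of \eqref{eq:self} then gives $\mathcal R(1+\mathcal R)\ge cT$.
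\end{proof}

\section{Interpreting the Results}\label{sec:interp}

\subsection{Interpreting Regularity and Assumption \ref{as:rank}}\label{sec:assumptions}

One portfolio identifies its components only up to relabelling. The ranking condition in Definition \ref{de:regular} supplies the labels. The condition on active coordinates prevents the greedy learner from discarding an instrument that it should hold and never seeing it again.

Regular sets need not be small. Suppose that $A$ has rank $m$. As $X_{K-1}$ varies, the conditional mean of $U_{K-1}$ takes every value modulo $\R\one$. Let $\bar U$ be $U_{K-1}$ minus that mean, and put $p_i=\E[e^{\bar U^i}(\one'e^{\bar U})^{-\theta-1}]$. Choose a state at which the mean is $-\ln p$ modulo $\R\one$. At the portfolio proportional to $p$, all the partial derivatives of $F_{K-1}$ are equal. This portfolio is therefore optimal, and it holds every instrument. So all coordinates are active, and every compact set of such markets with a common strict ranking is regular.

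The rank condition in Assumption \ref{as:rank} says that, to leading order, the first $m+1$ cumulants of the portfolio determine the $m+1$ drifts locally. If $\Gamma$ is diagonal, Cayley's formula turns \eqref{eq:tree} into $\tau_j(y)=j^{j-2}\sum_i\Gamma_{ii}^{j-1}y_i^j$. Up to row factors, the Jacobian is then a Vandermonde matrix in the numbers $\Gamma_{ii}h^\circ_i$. By the first-order condition, it is invertible exactly when the drifts $\alpha^\circ_i$ are distinct.

In general, the Jacobian determinant is a polynomial in $(h,\Gamma)$, homogeneous in $h$, and this example shows that it is not zero. Since $\bar h_0$ is affine and onto, the rank condition holds for Lebesgue-almost every $(\alpha^\circ,\Gamma)$.

\subsection{The Strength of Natural Exploration}

Take $q=m+1$ in Proposition \ref{pr:info}. Under Assumption \ref{as:rank} and near $h^\circ$, the Fisher information matrix of one return has eigenvalues of orders $\Delta,\Delta^2,\ldots,\Delta^{m+1}$. The mean return reveals one combination of the drifts. The variance reveals a second, because the drifts change the weights during the period. The skewness reveals a third, and so on. Per unit of time, the weakest direction receives information of order $\Delta^m$.

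Frequent rebalancing therefore suppresses natural exploration. Before $T\asymp\Delta^{-2m}$, the free information does not improve the order of the regret. For long horizons, it is sufficient on its own. Indeed, by \eqref{eq:passive}, a learner that uses only the passive estimator pays at most $C\min\{2^j,\Delta^{-m}\}$ in epoch $j$. Its regret is $O(\Delta^{-m}\ln(1+\Delta^mT))$, which has the minimax order once $T\ge\Delta^{-3m}$. For many assets and short periods these horizons are extremely long, so our results do not argue against deliberate exploration in that regime.

\begin{remark}
Corollary \ref{co:ident} also applies outside learning. Call prices at all strikes determine the law of the underlying. In a multi-asset Black--Scholes model with nonsingular covariance, the calls of one maturity on one long basket therefore determine the number of components, their forward values, and their whole covariance matrix, up to relabelling.
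\end{remark}

\section{Conclusions}

In a nondegenerate lognormal market, the return law of one buy-and-hold portfolio determines the joint law of its components, up to relabelling. For the risk-sensitive benchmarked investor, this gives logarithmic regret without exploration on regular sets of factor markets. With a few probing episodes, it gives nearly logarithmic regret on an open dense set. With constant drifts, known covariance, one-period episodes, and Assumption \ref{as:rank}, the local minimax regret has order $\Delta^{-m}\ln(1+\Delta^m\sqrt T)$. Holding the weights constant between dates removes the logarithmic regime in that setting.

Our proofs use the lognormal law exactly, and we do not study misspecification. We have also not determined the power of $\Delta$ when factors are present or the covariance is unknown.

\end{document}
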